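# How many extra points does conditioning need? Bounded couplings for Poisson processes and conditional Boolean models

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we study the least number $K$ such that a Poisson process conditioned on an increasing event can be obtained by adding at most $K$ points to an unconditioned process. The perfect simulation method of Cai and Kendall rests on a representation of this kind. We give a lower bound $\kappa$ for $K$, namely the steepest secant slope, taken from the given intensity, of the log-probability of the event against log-intensity. For a finite Poisson process of mean size $n$ and every non-trivial increasing event, we show that $K\le C\kappa\log(2+\sqrt n/\kappa)$ with $C$ absolute. We apply this to the planar Boolean model of unit discs at any fixed intensity, including the critical one. For coverage of a compact set, $K$ has the order of the covering number of the set. For connection of two points at distance $L\ge10$, it has order $L$. The upper bounds are existence results for couplings, and we make no claim about running times.

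## 1 Introduction

Coupling from the past [17] is easiest to apply to a conditioned model when that model stays close to one which can be simulated directly. Kendall & Thönnes [10] treated a Boolean model conditioned to cover finitely many points. Cai & Kendall [7] simplified their construction by passing to correlated Poisson random variables. In [7] each conditioned count is an unconditioned count plus a "perpetuated" term equal to 0 or 1. The conditional model is therefore the unconditional model together with a bounded number of extra grains, and this bound supplies the initial state of the upper process. In their closing section, Cai & Kendall suggest that connectivity constraints will be much harder, because there the number of extra grains seems to have no bound.

The purpose of this paper is to determine how far such a representation can be extended, and how few extra points it can use. Classical results answer only parts of the question. The FKG inequality and Strassen's theorem [19] show that conditioning on an increasing event can be carried out by adding points. The Margulis–Russo formula gives the *mean* number added, but says nothing about the maximum. On a finite cube, the BK inequality [3] leads to a bound by the size of the largest minimal configuration in the event (see §3.1). For connectivity in the plane, however, minimal configurations are arbitrarily large.

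We show that, up to a logarithmic factor, the answer depends only on how the probability of the event varies with the intensity. The lower bound is short, and most of the work goes into showing that it is nearly attained for every increasing event. For discs in the plane we remove the logarithm in two cases. For coverage, the optimal number of extra grains does not depend on how many conditioning points there are, only on how many discs are needed to cover them. For connection of two points it is finite, contrary to what [7] leads one to expect, and linear in the distance.

The proof adapts several known ideas. One is the coordinate-by-coordinate coupling used in [8] for discrete Prékopa–Leindler inequalities. Another is Petridis's proof [16] of Plünnecke's inequality, which here replaces the volume comparison in Buser's isoperimetric argument [6]. At the critical intensity we also adapt the four-arm arguments of Garban [18, Appendix B] and van den Berg & Nolin [4].

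The paper is arranged as follows. In §2 we define the number of extra points and prove the lower bound (Theorem 1). In §3 a sequence of lemmas leads to the upper bound (Theorem 2). Conditional Boolean models are treated in §4 (Theorems 3 and 4). Simple examples follow in §5, and §6 lists what remains open.

## 2 Poisson processes conditioned on increasing events

### 2.1 A lower bound for the number of extra points

Let $\mathbb P$ be the law of a Poisson process on a compact metric space, with a diffuse intensity measure of total mass $n<\infty$. The independent Poisson variables of [7] are included, as counts in disjoint intervals. Let $\mathbb P_\theta$ be the law obtained when the intensity is multiplied by $e^\theta$. Fix an increasing event $A$ with $0<\mathbb P(A)<1$.

**Definition 1** *A $k$-coupling of two laws is a pair $(\eta,\eta')$ with those laws such that $\eta\subseteq\eta'$ and $|\eta'\setminus\eta|\le k$ almost surely. Let $K(A)\le\infty$ be the least $k$ for which $\mathbb P$ and $\mathbb P(\cdot\mid A)$ have a $k$-coupling. Set*
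$$\psi(\theta)=\log\frac{\mathbb P_\theta(A)}{\mathbb P(A)},\qquad \kappa(A)=\sup_{\theta\ne0}\frac{\psi(\theta)}{\theta}.$$

The empty configuration is not in $A$, so $\mathbb P_\theta(A)\le ne^\theta$. Letting $\theta\to-\infty$ shows that $\kappa(A)\ge1$.

**Theorem 1** *We have $K(A)\ge\kappa(A)$.*

**Proof:** The density of $\mathbb P_\theta$ with respect to $\mathbb P$ is proportional to $e^{\theta|\eta|}$. For a $k$-coupling this gives $e^{\psi(\theta)}=\mathbb E e^{\theta|\eta'|}/\mathbb E e^{\theta|\eta|}$, which lies between $1$ and $e^{\theta k}$. □

### 2.2 A discrete formulation

Let $\Omega$ be the family of subsets of $\{1,\dots,N\}$, with Hamming distance $d$. Let $\mu$ be the product measure with inclusion probabilities $p_i\in(0,1/2]$, where $\sum p_i\le n$. Multiplying all the odds $p_i/(1-p_i)$ by $e^\theta$ gives probabilities $p_i^\theta$ and a product measure $\mu_\theta$. Let $h\ge0$ be increasing with $\mu(h)=1$, and write $\mu^h=h\mu$. The discrete counterpart of a bound on $\kappa(A)$ is
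$$|\log\mu_\theta(h)|\le\kappa|\theta|\quad\text{for all }\theta,\qquad\text{where }\kappa\ge1.\tag{1}$$

To reach this setting, partition the space into small cells of intensity at most $\log2$, ignoring null cells. Let $\omega$ be the set of occupied cells, and take $h(\omega)=\mathbb P(A\mid\omega)/\mathbb P(A)$. If $\mathbb P$ is reweighted by $e^{\theta|\omega|}$, the cells remain independent. Each cell count then lies, in likelihood-ratio order, between its laws under $\mathbb P$ and $\mathbb P_\theta$. Thus $\mu_\theta(h)$ lies between $1$ and $e^{\psi(\theta)}$, and (1) holds with $\kappa=\kappa(A)$.

Suppose $\mu$ and $\mu^h$ have a $k$-coupling for every such partition. Replace each occupied cell by one of its points and let the mesh tend to zero. The two marginals converge weakly to $\mathbb P$ and $\mathbb P(\cdot\mid A)$. The constraint in Definition 1 is closed on pairs of counting measures, so any subsequential limit is a $k$-coupling. It therefore suffices to work on $\Omega$.

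## 3 Attaining the lower bound

For $E\subseteq\Omega$, let $E^{\downarrow j}$ and $E^{\uparrow j}$ consist of the sets obtained from members of $E$ by deleting, respectively adding, at most $j$ elements. If $B$ is increasing then $B^{\downarrow j}=\{d(\cdot,B)\le j\}$ is increasing, and we put $\partial B=B^{\downarrow1}\setminus B$. In this section $c$ and $C$ are positive absolute constants which may change from line to line.

After three preliminary lemmas, the argument has two steps. First we delete $O(\kappa)$ elements from a sample of $\mu^h$ to reach a law $\nu$ comparable with $\mu$. Then we bound $\nu(B)-\mu(B)$ by a multiple of $\mu(\partial B)$.

### 3.1 Couplings and boundaries

**Lemma 1** *Let $k\ge1$. If $\mu^h(B)\le\mu(B^{\downarrow k})$ for every increasing $B$, then $\mu$ and $\mu^h$ have a $k$-coupling.*

**Proof:** By the weighted form of Hall's theorem, a $k$-coupling exists if $\Phi(E)=\mu(E^{\downarrow k})-\mu^h(E)$ is non-negative for all $E\subseteq\Omega$. Take a minimizer $E$ of $\Phi$ with as many members as possible. It suffices to show that $E$ is increasing.

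Fix a coordinate $i$. Let $E_0,E_1$ and $h_0\le h_1$ be the sections at that coordinate, and let $\mu'$ be the law of the other coordinates. The sections of $E^{\downarrow k}$ are $E_0^{\downarrow k}\cup E_1^{\downarrow(k-1)}$ and $E_1^{\downarrow k}$. Put $D=E_0\setminus E_1$ and $b=\mu'(E_0^{\downarrow k}\setminus E_1^{\downarrow k})$.

Removing $D$ from $E_0$ changes $\Phi$ by at most $(1-p_i)(\mu'(h_01_D)-b)$, so $b\le\mu'(h_01_D)$. Adding $D$ to $E_1$ instead changes $\Phi$ by $p_i(b-\mu'(h_11_D))\le0$. By maximality $D$ is empty. □

Suppose, for instance, that $h$ is proportional to $1_A$ and all minimal members of $A$ have size at most $w$. On $A\cap B$ the events $A$ and $B^{\downarrow w}$ occur disjointly, so the BK inequality and Lemma 1 give a $w$-coupling. This is the bound mentioned in §1.

**Lemma 2** *Let $\nu\ge b\mu$ be a probability measure, with $0<b\le1$. Suppose that $M>0$ and $\nu(B)-\mu(B)\le M\mu(\partial B)$ for all increasing $B$. Then $\nu(B)\le\mu(B^{\downarrow m})$ for all increasing $B$, where $m=\lceil M/b\rceil$.*

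**Proof:** Choose $0\le j<m$ to minimize $\beta=\mu(\partial(B^{\downarrow j}))$. Then
$$\nu(B)\le\nu(B^{\downarrow j})-bj\beta\le\mu(B^{\downarrow j})+(M-bj)\beta\le\mu(B^{\downarrow m})+(M-bj-(m-j))\beta,$$
and the last term is not positive. □

The next lemma is an inequality of Margulis type [5, 13]. The proof follows Ledoux's semigroup method [12].

**Lemma 3** *For increasing $B$ and any function $f$,*
$$|\operatorname{Cov}_\mu(f,1_B)|\le3\sqrt n\,\|f\|_\infty\,\mu(\partial B).$$
*In particular $\min\{\mu(B),1-\mu(B)\}\le3\sqrt n\,\mu(\partial B)$.*

**Proof:** Put $\nabla_if(\omega)=f(\omega\cup\{i\})-f(\omega\setminus\{i\})$. Let $T_\rho$ be the Markov operator which resamples each coordinate independently with probability $1-\rho$. Expansion in the orthogonal product basis gives
$$\operatorname{Cov}_\mu(f,1_B)=\int_0^1\mu\Big(\sum_{i\notin\omega}p_i\,\nabla_i1_B\;T_\rho\nabla_if\Big)\,d\rho .$$
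The sum vanishes off $\partial B$. Bessel's inequality for the resampled law started at $\omega$ gives $\sum_{i\notin\omega}p_i(T_\rho\nabla_if)^2\le2\|f\|_\infty^2/(1-\rho)$. By Cauchy–Schwarz the sum is at most $\|f\|_\infty\sqrt{2n/(1-\rho)}$ in absolute value. Integrating proves the first claim. For the second take $f=1_B-1/2$. □

### 3.2 Reduction to a bounded density

For the rest of §3 we assume (1) and set $k=\lceil16\kappa\rceil$.

Let $U_1,\dots,U_N$ be independent and uniform on $[0,1]$. A *strategy* $r$ is a sequence of variables $r_i\in[0,1]$, each determined by $U_1,\dots,U_{i-1}$. For strategies $r,a$ define
$$X^r=\{i:U_i\le r_i\},\qquad r[\omega]=\prod_{i\in\omega}r_i\prod_{i\notin\omega}(1-r_i),\qquad \Lambda(r;a)=\frac{a[X^r]}{r[X^r]}.$$
The successive conditional probabilities of a law $\sigma$ form a strategy $u$ with $X^u\sim\sigma$ and $u[X^u]=\sigma(X^u)$.

We need two properties. First, let $f\ge0$, and suppose either that $a=p^\theta$, or that $a\le p^\theta$ and $f$ is increasing. Then
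$$\mathbb E[\Lambda(r;a)f(X^r)]\le\mu_\theta(f).\tag{2}$$
To see this, multiply the first $i$ factors of $\Lambda(r;a)$ by the $\mu_\theta$-conditional mean of $f$ given the first $i$ coordinates of $X^r$. The result is a supermartingale in $i$.

Second, let $a_i=p_i^{t+\tau_i}$ be a strategy, with $t$ constant, and write $X=X^u$, $Y=X^a$. Then
$$\Lambda(u\wedge a;p^t)\,\Lambda(u\vee a;a)=\Lambda(u;p^t)\exp\sum_{i\in X\setminus Y}\tau_i,\tag{3}$$
$$\Lambda(u\vee a;p^t)\,\Lambda(u\wedge a;a)=\Lambda(u;p^t)\exp\Big(-\sum_{i\in Y\setminus X}\tau_i\Big).\tag{4}$$
Indeed $X^{u\wedge a}=X\cap Y$ and $X^{u\vee a}=X\cup Y$, and the denominators on the left multiply to $u[X]\,a[Y]$. What remains is a product of odds over $X\setminus Y$ or $Y\setminus X$.

**Lemma 4** *For every $E\subseteq\Omega$,*
$$\mu^h(E)\le C\mu(E^{\downarrow2k}),\qquad \mu(E)\le C\mu^h(E^{\uparrow6k}).$$

**Proof:** For $j\ge0$ put $\theta_j=2^j/k$ and $s_j=\lfloor2^{j-1}\rfloor$. Note that $\kappa\theta_j\le2^j/16$.

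*First inequality.* Suppose $b=\mu^h(E)>0$. Let $u$ be the strategy of $\mu^h(\cdot\mid E)$ and $X=X^u$, so that $\Lambda(u;p)=b/h(X)$. Let $G_j$ be the event that $j$ is the least index with $|X\setminus X^{p^{\theta_j}}|\le k$. Almost surely exactly one $G_j$ occurs.

For each fixed $j$ we define a strategy $a_i=p_i^{\tau_i}$ and put $Y=X^a$. If $j=0$, take $\tau_i=\theta_0$. If $j\ge1$, take $\tau_i=\theta_{j-1}$ until $k$ elements of $X\setminus Y$ have appeared, and $\tau_i=\theta_j$ afterwards. On $G_j$ this switch does occur. Thus on $G_j$, for every $j\ge0$,
$$|X\setminus Y|\le2k,\qquad\sum_{i\in X\setminus Y}\tau_i\ge s_j.$$
By (3) and monotonicity of $h$, we have on $G_j$
$$\Lambda(u\wedge a;p)1_{\{X\cap Y\in E^{\downarrow2k}\}}\cdot\Lambda(u\vee a;a)h(X\cup Y)\ge be^{s_j}.$$
Take square roots, then apply Cauchy–Schwarz and (2). This gives
$$\mathbb P(G_j)^2\,b\le e^{-s_j}\mu_{\theta_j}(h)\,\mu(E^{\downarrow2k})\le e^{2^j/16-s_j}\mu(E^{\downarrow2k}).$$
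Summing the square roots over $j$ proves the first inequality.

*Second inequality.* Now suppose $b=\mu(E)>0$. Let $u$ be the strategy of $\mu(\cdot\mid E)$ and $X=X^u$, so that $\Lambda(u;p)=b$. Put $Y_j=X^{p^{-\theta_j}}$. Let $G_j$ be the event that $j$ is the least index with $|Y_j\setminus X|\le k$.

Fix $j$. Define $a$ and $Y$ as before, with the tilts negated and the switch made after $k$ elements of $Y\setminus X$. Write $w=u\vee a$ and $W=X^w$, so that $W\supseteq Y_j$. By (4), on $G_j$,
$$W\in E^{\uparrow2k},\qquad\Lambda(w;p)\Lambda(u\wedge a;a)\ge be^{s_j}.\tag{5}$$

Put $t=-2\theta_j$. Let $v$ be the strategy of $h\mu_t/\mu_t(h)$ and $V=X^v$, so that $\Lambda(v;p^t)=\mu_t(h)/h(V)$. Apply (3) to $v$ and $p^{-\theta_j}$, and use Cauchy–Schwarz and (2) as above:
$$\mathbb E\,e^{\theta_j|V\setminus Y_j|/2}\le\big(\mu_{-\theta_j}(h)/\mu_t(h)\big)^{1/2}\le e^{\kappa\theta_j}.$$
Hence $\mathbb P(|V\setminus Y_j|>4k)\le\exp(2^j/16-2^{j+1})$. These bounds sum to less than $1/2$. The events $G_j'=G_j\cap\{|V\setminus Y_j|\le4k\}$ therefore have total probability at least $1/2$. On $G_j'$ we have $W\cup V\in E^{\uparrow6k}$.

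The computation behind (4) also gives
$$\Lambda(w\vee v;p)\Lambda(w\wedge v;p^t)=\Lambda(w;p)\Lambda(v;p^t)e^{-t|V\setminus W|}.$$
Since $t<0$, this and (5) imply that on $G_j'$
$$\Lambda(w\vee v;p)h(W\cup V)\cdot\Lambda(w\wedge v;p^t)\cdot\Lambda(u\wedge a;a)\ge be^{s_j}\mu_t(h).$$
Take cube roots, then apply Hölder's inequality and (2):
$$\mathbb P(G_j')^3\,b\le e^{2^j/8-s_j}\mu^h(E^{\uparrow6k}).$$
Summing the cube roots over $j$ completes the proof. □

**Lemma 5** *There is a law $\nu$ which has a $6k$-coupling with $\mu^h$ and satisfies $c\mu\le\nu\le C\mu$. Moreover, if $\phi>0$ and $\log\phi$ is $\theta$-Lipschitz, then*
$$e^{-7k\theta}\le\nu(\phi)/\mu(\phi)\le e^{7k\theta}.\tag{6}$$

**Proof:** Consider the laws obtained from $\mu^h$ by randomly deleting at most $6k$ elements. Choose $\nu$ among them to minimize $\sum_\omega\nu(\omega)^2/\mu(\omega)$. Then each $\omega'$ of positive mass is sent only to those members of $\{\omega'\}^{\downarrow6k}$ at which $\nu/\mu$ is least.

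Let $T$ be the set where $\nu/\mu$ is greatest, and let $E$ be the set of $\omega'$ which send mass to $T$. Then $E^{\downarrow6k}\subseteq T$, so Lemma 4 gives $\nu(T)\le\mu^h(E)\le C\mu(T)$. Next let $T$ be the set where $\nu/\mu$ is least. All the mass of $T^{\uparrow6k}$ is sent to $T$, so $\nu(T)\ge\mu^h(T^{\uparrow6k})\ge c\mu(T)$.

For (6) we use Holley's comparison [9]. The one-coordinate conditional probabilities of $\phi\mu/\mu(\phi)$ lie between $p^{-\theta}$ and $p^\theta$. So does its strategy, whose terms are averages of them. Consequently
$$\mu_{-\theta}(h)\le\mu^h(\phi)/\mu(\phi)\le\mu_\theta(h).$$
Now use (1), and note that deleting $6k$ elements changes $\log\phi$ by at most $6k\theta$. □

### 3.3 Approximation of an increasing set at all scales

To use (6) we need sets whose neighbourhoods grow slowly. The next lemma is Petridis's argument [16], adapted to a product measure.

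**Lemma 6** *Let $I$ be increasing and $\gamma\ge1$. Suppose that $\mu(I^{\downarrow1}\setminus J^{\downarrow1})\le\gamma\mu(I\setminus J)$ for every increasing $J\subseteq I$. Then $\mu(I^{\downarrow j}\setminus I)\le j\gamma^j\mu(\partial I)$ for all $j\ge1$.*

**Proof:** List the sets of size at most $j$ as $S_0=\emptyset,S_1,\dots$, in order of size. For increasing $Z$ and $t\ge1$ define the increasing families
$$E_t(Z)=\{\zeta:\zeta\cup S_s\in Z\text{ for some }s<t\},\qquad Z_t=\{\omega\in Z:\omega\setminus S_t\in E_t(Z)\}.$$
Every proper subset of $S_t$ occurs earlier in the list. Hence the members of $E_{t+1}(Z)\setminus E_t(Z)$ are disjoint from $S_t$, and adjoining $S_t$ maps them bijectively onto $Z\setminus Z_t$. It follows that
$$\mu(Z^{\downarrow j}\setminus Z)=\sum_{t\ge1}w_t\,\mu(Z\setminus Z_t),\qquad w_t=\prod_{i\in S_t}\frac{1-p_i}{p_i}.$$
The definitions give $(I_t)^{\downarrow1}\subseteq(I^{\downarrow1})_t$. Apply the formula to $Z=I^{\downarrow1}$ and to $Z=I$, and use the hypothesis with $J=I_t$. We obtain
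$$\mu(I^{\downarrow(j+1)}\setminus I^{\downarrow1})\le\gamma\,\mu(I^{\downarrow j}\setminus I).$$
The result follows by induction. □

This proof does not use $p_i\le1/2$. The lemma therefore also holds for decreasing families, with $\uparrow$ in place of $\downarrow$.

**Lemma 7** *Let $B$ be increasing, $\beta=\mu(\partial B)$ and $\ell\ge2$. There is an increasing family $I$ such that, with $D=\Omega\setminus I^{\downarrow1}$ and $\Sigma_j=I^{\downarrow j}\cap D^{\uparrow j}$,*
$$\Omega\setminus I=D^{\uparrow1},\qquad\mu(I\triangle B)\le\ell\beta,\qquad\mu(\Sigma_j)\le2je^{2j/\ell}\beta\quad(j\ge1).$$
*If $\ell\ge3\sqrt n$ then $I$ can be taken to be $\emptyset$ or $\Omega$.*

**Proof:** The last sentence follows from Lemma 3. In general, minimize
$$\mu(\Omega\setminus(I\cup D))+\big(\mu(I\setminus B)+\mu(D\cap B)\big)/\ell$$
over increasing $I$ and decreasing $D$ with $I^{\downarrow1}\cap D=\emptyset$. Enlarging either family lowers this expression. Hence the minimizer has $D=\Omega\setminus I^{\downarrow1}$ and $I=\Omega\setminus D^{\uparrow1}$.

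The pair $(B,\Omega\setminus B^{\downarrow1})$ has value $\beta$. It follows that $\mu(I\triangle B)\le\ell\beta$, and that $\partial I=D^{\uparrow1}\setminus D$ has measure at most $\beta$.

For increasing $J\subseteq I$, comparison with the pair $(J,\Omega\setminus J^{\downarrow1})$ gives
$$(1-1/\ell)\,\mu(I^{\downarrow1}\setminus J^{\downarrow1})\le\mu(I\setminus J).$$
So Lemma 6 applies to $I$ with $\gamma=e^{2/\ell}$, and by symmetry it applies to $D$. Finally, $\Sigma_j\subseteq(I^{\downarrow j}\setminus I)\cup(D^{\uparrow j}\setminus D)$. □

**Lemma 8** *For the law $\nu$ of Lemma 5 and every increasing $B$,*
$$|\nu(B)-\mu(B)|\le Ck\log(2+\sqrt n/k)\,\mu(\partial B).$$

**Proof:** Apply Lemma 7 at the scales $\ell=k,2k,4k,\dots$. Stop at the first scale which is at least $3\sqrt n$, and there take $I$ to be $\emptyset$ or $\Omega$. At each scale put
$$g_\ell=(1-d(\cdot,I)/\ell)_+.$$
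This function is $1/\ell$-Lipschitz and agrees with $1_I$ off $\Sigma_\ell$. At the last scale it is constant. At the first scale $\mu(|g_k-1_B|)\le Ck\beta$, and the same bound holds for $\nu\le C\mu$. It remains to prove that, for consecutive scales, the function $\delta=g_\ell-g_{2\ell}$ satisfies
$$|\nu(\delta)-\mu(\delta)|\le Ck\beta.\tag{7}$$

Mark the objects at scale $2\ell$ with a star. Then $\delta$ vanishes off
$$E=\Sigma_\ell\cup\Sigma^*_{2\ell}\cup(I\triangle I^*),$$
which we may assume is non-empty. A point within distance $t$ of both $I$ and its complement belongs to $\Sigma_{t+1}$. Hence the $t$-neighbourhood of $E$ lies in $\Sigma_{\ell+t}\cup\Sigma^*_{2\ell+t}\cup(I\triangle I^*)$, and has measure at most $C(\ell+t)e^{2t/\ell}\beta$. For $\phi=\exp(-3d(\cdot,E)/\ell)$, summation by parts gives
$$\mu(\phi)\le\frac{C\beta}{\ell}\sum_{t\ge0}(\ell+t)e^{-t/\ell}\le C\ell\beta.$$

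Since $|\delta|\le\phi$, we have $\phi\le2\phi+\delta\le3\phi$. Between neighbouring points $\delta$ changes by at most $2/\ell$. It changes only when one of the points is in $E$, and then $\phi\ge c$ at both. Thus $\log\phi$ and $\log(2\phi+\delta)$ are both $C/\ell$-Lipschitz. Apply (6) to these two functions and subtract. As $\ell\ge k$, we obtain
$$|\nu(\delta)-\mu(\delta)|\le C(k/\ell)\mu(\phi)\le Ck\beta,$$
which is (7). □

The lemmas combine to give the main result.

**Theorem 2** *Under (1), $\mu$ and $\mu^h$ have an $m$-coupling with $m\le C\kappa\log(2+\sqrt n/\kappa)$. Consequently, in the setting of §2.1, $K(A)$ is finite exactly when $\kappa(A)$ is finite, and then*
$$\kappa(A)\le K(A)\le C\,\kappa(A)\log\Big(2+\frac{\sqrt n}{\kappa(A)}\Big).$$

**Proof:** For increasing $B$, the coupling in Lemma 5 gives $\mu^h(B)\le\nu(B^{\downarrow6k})$. By Lemmas 2, 5 and 8, this is at most $\mu(B^{\downarrow m})$ for some $m$ of the stated size, not depending on $B$. Lemma 1 supplies the coupling. The Poisson statement follows from §2.2 and Theorem 1. □

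In particular $K\le C(\kappa+\sqrt n)$, so the lower bound has the correct order whenever $\kappa\ge\sqrt n$.

## 4 Application to conditional Boolean models

We now consider closed unit discs centred at the germs of a Poisson process of intensity $\lambda>0$ on $\mathbb R^2$. The definition of $K$ is unchanged. From here on, constants may depend on $\lambda$.

The following lemma, stated in the setting of §2.1, disposes of small tilts.

**Lemma 9** *For $0<t\le1$ we have $\kappa(A)\le\sup_{|\theta|\ge t}\psi(\theta)/\theta+2nt$.*

**Proof:** The function
$$\chi(\theta)=\log\mathbb E[e^{\theta(|\eta|-n)}\mid A]=\psi(\theta)+n(e^\theta-1-\theta)\tag{8}$$
is convex and vanishes at $0$. So $\chi(\theta)/\theta\le\chi(t)/t$ for $0<|\theta|\le t$. In this range $|\chi(\theta)-\psi(\theta)|\le n\theta^2$. □

### 4.1 Coverage

**Theorem 3** *Let $S\subset\mathbb R^2$ be non-empty and compact, and let $m$ be the least number of unit discs which cover it. For every $\lambda>0$,*
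$$m\le K(S\text{ is covered})\le C(\lambda)\,m.$$

**Proof:** With positive probability no unconditioned grain meets $S$. This gives the lower bound.

Only germs within distance 1 of $S$ matter, so we may take $n\le4\pi\lambda m$. The set $S$ meets at most $Cm$ squares of a grid of side $1/2$, and it is covered if each of them contains a germ. Hence $\mathbb P_\theta(A)\ge e^{-Cm(1+|\theta|)}$. Lemma 9 with $t=1$ gives $\kappa\le Cm$, and Theorem 2 applies. □

### 4.2 Connectivity

Let $x$ and $y=-x$ be at distance $L\ge10$, and put $Q_r=[-r,r]^2$. Consider the union of the discs whose germs lie in $Q_r$. Let $F_r$ be the event that this union connects $x$ to $y$. Let $H_r$ be the event that either $F_r$ occurs, or the union connects both $x$ and $y$ to $\partial Q_{r-1}$. For $R\ge r\ge10L$ we have $F_r\subseteq F_R\subseteq H_r$.

We use the FKG inequality, the Poisson form of the BK inequality [2], and the following known facts about the critical intensity $\lambda_c$.

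- For $\lambda<\lambda_c$, the number of discs in the component of a given point has an exponential tail [15, Chapter 10].
- For $\lambda>\lambda_c$, a rectangle of fixed shape and size $r$ fails to have an occupied lengthwise crossing with probability at most $Ce^{-cr}$ [15, Chapter 10].
- For $\lambda=\lambda_c$, crossing probabilities of rectangles of fixed shape and size $r\ge1$ are bounded away from 0 and 1 [1, Theorem 1.1].

At $\lambda_c$, the usual FKG constructions then show that an annulus of fixed shape contains an occupied circuit with probability at least $c$. They also show that $Q_\rho$ is connected to $\partial Q_r$ with probability at most $C(\rho/r)^{2\varepsilon}$, for some $\varepsilon>0$.

Let $\alpha(\rho,r)$ be the probability that the occupied part of $Q_r$ has two distinct components which both meet $Q_\rho$ and $\partial Q_r$. The next lemma is a continuum version of the estimates in [4] and [18, Appendix B]. Its last step is the argument of O'Donnell & Servedio [14].

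**Lemma 10** *At $\lambda=\lambda_c$ we have $\alpha(\rho,r)\le C(\rho/r)^{1+\varepsilon}$ for $10\le\rho\le r$.*

**Proof:** We may assume $r\ge100\rho$. Put $M=r/4$. Let $Z$ count the components of the occupied part of $Q_{2M}$ which meet both $Q_M$ and $\partial Q_{2M}$. The crossing estimates and the BK inequality give $\mathbb EZ^2\le C$. Adding a disc contained in $Q_M$ cannot increase $Z$.

Tile the plane by squares $z_i+Q_{3\rho}$. In the sums below, $i$ ranges over the tiles inside $Q_{M/2}$, whose number has order $(r/\rho)^2$. Let $D_i$ be the event that $z_i+(Q_{2\rho}\setminus Q_\rho)$ contains an occupied circuit around $z_i$. The variable $f_i=1-1_{D_i}/\mathbb P(D_i)$ is bounded, has mean zero, and depends only on the germs in tile $i$.

By FKG and Strassen's theorem, conditioning on $D_i$ can be carried out by adding germs to tile $i$. If the event defining $\alpha(\rho,r)$ held around $z_i$ beforehand, the circuit merges two of the components counted by $Z$. Therefore
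$$\mathbb E[Zf_i]=\mathbb EZ-\mathbb E[Z\mid D_i]\ge\alpha(\rho,r).$$

Now determine $Z$ by revealing tiles which meet $Q_{2M+1}$, one at a time. Start with those within distance 2 of $\partial Q_{2M}$. Continue with those within distance 2 of a revealed disc known to be connected to $\partial Q_{2M}$. The event $R_i$ that tile $i$ is revealed has probability at most $C(\rho/r)^{2\varepsilon}$.

Unrevealed tiles keep their original law. Thus $\mathbb E[Zf_i]=\mathbb E[Zf_i1_{R_i}]$, and the variables $f_i1_{R_i}$ are orthogonal. By Cauchy–Schwarz,
$$c(r/\rho)^2\alpha(\rho,r)\le\mathbb E\Big[Z\sum_if_i1_{R_i}\Big]\le C\Big(\sum_i\mathbb P(R_i)\Big)^{1/2}\le C(r/\rho)^{1-\varepsilon}.\qquad\square$$

**Lemma 11** *For every $\lambda>0$ there are $a\ge10$ and $\varepsilon>0$, independent of $L$, with the following property. Write $r_0=aL$, $F=F_{r_0}$ and $H=H_{r_0}$. Then for all $r\ge r_0$ and all $\theta$,*
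$$\mathbb P(H_r\setminus F_r)\le C(L/r)^{1+\varepsilon}\,\mathbb P(F),\tag{9}$$
$$ce^{-CL|\theta|}\,\mathbb P(F)\le\mathbb P_\theta(F)\le\mathbb P_\theta(H)\le Ce^{CL|\theta|}\,\mathbb P(F).\tag{10}$$

**Proof:** Placing a germ in each of $O(L)$ small squares along the segment $xy$ gives
$$\mathbb P_\theta(F)\ge e^{-C_0L(1+|\theta|)},\tag{11}$$
with $C_0$ independent of $a$. This proves (10) for $|\theta|\ge\theta_0$, for any fixed $\theta_0>0$. We treat (9) and the remaining values of $\theta$ in three cases.

*The case $\lambda<\lambda_c$.* Choose $\theta_0$ with $\lambda e^{\theta_0}<\lambda_c$. The number $T$ of discs in the components of $x$ and $y$ has an exponential tail, uniformly for $|\theta|\le\theta_0$. On $H_r\setminus F_r$ we have $T\ge r/4$. So (9) follows from (11) when $a$ is large.

Let $D$ be $F$ or $H$. By the Margulis–Russo formula, $\frac{d}{d\theta}\log\mathbb P_\theta(D)$ is the conditional mean, given $D$, of the number of germs whose removal destroys $D$. This is at most $\mathbb E_\theta[T\mid D]$, which is at most $CL$ by (11) and the tail bound. Also $\mathbb P(H)\le C\mathbb P(F)$ by (9). Together these give (10).

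*The case $\lambda>\lambda_c$.* Take $a=10$, and choose $\theta_0$ with $\lambda e^{-\theta_0}>\lambda_c$. Use FKG to join crossings of rectangles of doubling sizes near $x$ and near $y$. Their failure probabilities are summable, so $\mathbb P_\theta(F)\ge c$ for $|\theta|\le\theta_0$. This gives (10). On $H_r\setminus F_r$ there is no occupied circuit in $Q_{r-1}\setminus Q_{r/2}$. That has probability at most $Ce^{-cr}$, which gives (9).

*The case $\lambda=\lambda_c$.* Take $a=10$ and $\theta_0=1$. Let $\pi_\theta(\ell)$ be the $\mathbb P_\theta$-probability of the arm event that the origin is connected to $\partial Q_\ell$. We first prove a weak form of Kesten's stability theorem [11]:
$$c\pi_0(\ell)\le\pi_\theta(\ell)\le C\pi_0(\ell)\qquad(\ell\ge1,\ |\theta|\le1/\ell).\tag{12}$$

Split $Q_{\ell+1}$ into dyadic shells, the $j$th having size of order $2^j$. Given the germs in one shell, the arm event requires two independent arms, one inside the shell and one outside it, each stopping at distance 1 from the shell. By FKG these arms can be glued, using a bounded number of circuits and crossings, at the cost of a constant factor. Hence, given the arm event, the germs in any one shell have a law of density at most $C$ with respect to their Poisson law.

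Let $Z_j$ be the centred Poisson count in shell $j$. Choose weights $w_j$ proportional to $2^j$ with sum 1. Then $1/(w_j\ell)\le C2^{-j}$ and $\operatorname{Var}Z_j\le C4^j$. By convexity and the density bound,
$$\mathbb E\big[e^{\pm\sum_jZ_j/\ell}\,\big|\,\text{arm}\big]\le C\sum_jw_j\,\mathbb E\,e^{\pm Z_j/(w_j\ell)}\le C.$$
So the convex function (8), formed for the arm event, is at most $C$ on $[-1/\ell,1/\ell]$. It is also at least $-C$ there, because $\chi(\theta)\ge-\chi(-\theta)$. Since $n\theta^2\le C$, this proves (12).

For $|\theta|\le1$ put $\ell=\min\{1/|\theta|,L/10\}$. If an event $D$ depends on an area $O(\ell^2)$, then $\mathbb P(D)^2\le C\mathbb P_\theta(D)$ by Cauchy–Schwarz. Thus the crossing estimates at scale $\ell$ hold under $\mathbb P_\theta$. The event $H$ requires independent arms of length $\ell$ at $x$ and $y$. Such arms can be joined by $O(L/\ell)$ circuits and crossings. For $s\in\{0,\theta\}$ it follows that
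$$c^{L/\ell}\pi_0(\ell)^2\le\mathbb P_s(F)\le\mathbb P_s(H)\le C\pi_0(\ell)^2.$$
This gives (10). It also gives $\mathbb P(F)\ge c\pi_0(L/10)^2$.

Finally, condition on the two arms of length $L/10$. This can be carried out by adding discs which lie in the interior of $Q_L$. If the enlarged configuration belongs to $H_r\setminus F_r$, then the original one has two distinct components in $Q_{r-1}$ joining $Q_L$ to $\partial Q_{r-1}$. Therefore
$$\mathbb P(H_r\setminus F_r)\le\pi_0(L/10)^2\,\alpha(L,r-1),$$
and (9) follows from Lemma 10. □

**Theorem 4** *Consider the Boolean model of unit discs on the whole plane, at any intensity $\lambda>0$. If $|x-y|=L\ge10$, then*
$$L/2\le K(x\text{ is connected to }y)\le C(\lambda)\,L.$$

**Proof:** With positive probability no unconditioned grain comes within distance $L$ of $x$. At least $L/2$ grains must then be added.

For the upper bound put $r_j=2^jr_0$ and $R=r_J$. Discretize the event $F_R$ as in §2.2, using cells which respect the squares $Q_{r_j}$. Write $\omega=(\omega_0,\dots,\omega_J)$, where $\omega_0$ is the pattern in $Q_{r_0}$ and $\omega_j$ is the pattern in $Q_{r_j}\setminus Q_{r_{j-1}}$. Put $h_j=\mu(h\mid\omega_j,\dots,\omega_J)$ and $h_{J+1}=1$.

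We first couple the outer pattern $(\omega_1,\dots,\omega_J)$, whose conditioned law has the increasing density $h_1$. For $j\ge1$, both $h_j$ and its average $h_{j+1}$ lie between $\mathbb P(F_{r_{j-1}})/\mathbb P(F_R)$ and $\mathbb P(H_{r_{j-1}})/\mathbb P(F_R)$. By (9),
$$h_1\ge c,\qquad|h_j-h_{j+1}|\le C2^{-(1+\varepsilon)j}.$$
The function $h_j-h_{j+1}$ has mean zero over block $j$, and that block has total intensity at most $C4^jL^2$. Apply Lemma 3 in block $j$ with the other blocks fixed, then average and sum over $j$. For every increasing family $B$ of outer patterns we obtain
$$\mu((h_1-1)1_B)\le C\sum_{j\ge1}2^{-(1+\varepsilon)j}\,2^jL\,\mu(\partial B)\le CL\,\mu(\partial B).$$
Lemmas 2 and 1 now couple the outer patterns with at most $CL$ additions.

Next fix the germs outside $Q_{r_0}$. Then $F_R$ becomes an increasing event in $Q_{r_0}$ lying between $F$ and $H$. By (10) it has $|\psi(\theta)|\le C(1+L|\theta|)$. Lemma 9 with $t=1/L$ and $n\le CL^2$ gives $\kappa\le CL$, uniformly in the outer germs. Condition (1) is preserved by mixtures of densities, so it holds for the conditioned law of $\omega_0$ given the outer pattern. Theorem 2 couples $\omega_0$ with at most $CL$ further additions. The unconditioned inner pattern has the same law whatever the outer patterns are, so the whole unconditioned pattern has law $\mu$.

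Let the mesh tend to zero, and use a common Poisson process outside $Q_R$. This gives $K(F_R)\le CL$, uniformly in $J$. As $J\to\infty$ the events $F_R$ increase to the event that $x$ is connected to $y$, so the conditioned laws converge. The constraint in Definition 1 is closed under vague convergence. A subsequential limit is therefore the required coupling. □

## 5 Simple examples

The first two examples show that neither the mean number of extra points nor the size of the largest minimal configuration determines $K$. The last two compare $K$ with the number of grains used by perpetuation, that is, by refusing deaths which would violate the condition.

1. *One count.* Let $Y$ be Poisson of mean $2m$, and let $A=\{Y\ge m\}$. The mean number of added points is exponentially small in $m$. Letting $\theta\to-\infty$ nevertheless gives $K\ge\kappa\ge m$.

2. *Two counts.* Let $Y_1,Y_2$ be independent Poisson variables of means $1$ and $m$, and let $A=\{Y_1>0\text{ or }Y_2\ge2m\}$. There are minimal configurations of size $2m$. However, $\psi'$ is bounded for $\theta\le1/2$ and $\psi$ is bounded for $\theta\ge1/2$, uniformly in $m$. Theorem 2 gives $K=O(\log m)$.

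3. *Points on a small circle.* Let $S$ be a finite subset of a circle of radius $1/2$. Each point can be covered by a grain which misses the others. With positive probability such grains are born, all other grains disappear, and these grains then reach their death times. Perpetuation then holds $|S|$ extra grains. By Theorem 3, $C(\lambda)$ suffice.

4. *Long chains.* In the same way, perpetuation under a connectivity constraint can hold every grain of a long winding chain from $x$ to $y$. Its number of extra grains has no bound uniform in the window. By Theorem 4, $C(\lambda)L$ suffice in the whole plane.

## 6 Conclusion

We have shown that the representation underlying [7] exists for a finite Poisson process exactly when $\kappa$ is finite. Moreover $\kappa$ gives the optimal number of extra points to within a factor $C\log(2+\sqrt n/\kappa)$. For connection of two points by planar discs, the unbounded number of extra grains anticipated in [7] is a feature of perpetuation and can be avoided by another coupling.

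Three questions remain. First, we do not know whether the logarithm in Theorem 2 is necessary; it arises only from the sum over scales in Lemma 8. Second, the proof of Theorem 4 is planar. By Theorem 1, a bound uniform in the window in three dimensions would make the two-point connection probability Lipschitz at the critical intensity. Third, our couplings come from Hall's theorem and give no efficient procedure for placing the extra grains. It would be useful to know when they can be realized in a form suitable for perfect simulation.
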